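# NUD: Quantifying New-User Detectability in Feature-based Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature-based inference system has to name the training user behind a record, and it has to notice when there is no such user. Ji et al. showed that, with $N$ noisy binary features and polynomially many users, a logarithmic Hamming separation $\Gamma$ between users suffices for the first task. We ask what the same separation guarantees for the second, when the new user is a random member of the population that supplied the training data. First, we show that the optimal worst-case detection advantage for $\Gamma=N^\gamma$ tends to $1$ when $\gamma>1/2$, and to exactly $(e-1)/(2e-1)\approx0.387$ when $1/4<\gamma<1/2$. Then, for all $\ln^2N\le\Gamma\le N/3$, we place the advantage between two negative powers of $\log^*(\ln N/\ln\Gamma)$. A constant advantage therefore requires polynomial separation, but the advantage at polylogarithmic separation vanishes only at the rate $(\log^*N)^{-\Theta(1)}$. Finally, we discuss the consequences for threshold-based detectors.

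## I. Introduction

Ji et al. [1] introduced Feature-based Data Inferability (FDI) as a common model for traffic attribution, linkage attacks and de-anonymization. In their binary model, a target record preserves each feature of its user with probability $p$. The inference model returns either candidates from the training data $U$ or a symbol $\triangle$, meaning "new user".

For the first kind of output, they prove that a pairwise Hamming distance of order $\ln(nN)$ makes all $n$ users Top-1 inferable. For $\triangle$, they suggest a distance threshold. They also argue that a general guarantee may be impossible, since a newcomer can resemble a known user arbitrarily closely.

That argument concerns a newcomer chosen by an adversary. Suppose instead that the whole population is inferable, and that the newcomer was left out of the training data at random. Can the system now tell that the record is new? In other words, *does inferability imply detectability?* We call this the New-User Detectability (NUD) problem, and we make the following contributions.

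- We determine the optimal advantage for separation $\Gamma=N^\gamma$ with $\gamma>1/4$, $\gamma\ne1/2$ (Theorem 1). Below $\sqrt N$, distance thresholds have no worst-case advantage. An explicit detector that uses the geometry of the training data still achieves $(e-1)/(2e-1)$, and no detector does better.

- We show that inferability does not imply detectability (Theorem 2). With $\lambda=\log^*(\ln N/\ln\Gamma)$, no detector can guarantee an advantage above $O(1/\lambda)$.

- We show that the iterated logarithm is the correct scale (Theorem 3). A single detector has advantage $\Omega(\lambda^{-23})$ on every $\Gamma$-separated population. The proof uses a differentially private algorithm as a tool for detection.

Section II formalizes the problem and Section III contains the proofs. Section IV discusses the results, Section V reviews related work, and Section VI concludes.

## II. Problem Formalization

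### A. Motivation Examples

A traffic attribution system may be trained on the employees of a company and then observe an employee who was absent during training. A de-anonymization attacker may hold profiles for a random part of a community, without knowing whether the target is in that part [2]. In both examples the new user makes no attempt at camouflage.

Detection can still be hard. Suppose that every user has a twin who differs in $\Gamma\ll\sqrt N$ features. If both twins are known, the system separates them by inspecting those features. If one twin is unknown, the system does not know where to look, and the difference is lost in the noise. However, it can notice that the matched user is the only one without a twin. NUD measures how much evidence of this kind every population must supply.

### B. Problem Formalization and Models

Users are points of $\{0,1\}^N$. We write $x\oplus y$ for the set of features on which $x$ and $y$ differ, and $d(x,y)$ for its size. A *noisy copy* $\tilde y$ keeps each feature of $y$ independently with probability $p$ and flips it otherwise. A *population* is a set $W$ of $n+1$ users with pairwise distances at least $\Gamma$. We write $W-x$ for $W\setminus\{x\}$.

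**Definition 1 (NUD).** Draw $x$ uniformly from $W$, put $U=W-x$, and draw $u$ uniformly from $U$. A randomized detector $\mathcal M$ sees only $U$ and one target record. Its *advantage* is
$$\mathrm{adv}(\mathcal M,W)=\Pr(\mathcal M(\tilde x:U)=\triangle)-\Pr(\mathcal M(\tilde u:U)=\triangle).$$
The *detectability* is $\mathrm{Adv}=\max_{\mathcal M}\min_W\mathrm{adv}(\mathcal M,W)$.

Thus $1-\mathrm{Adv}$ is the smallest sum of the miss rate and the false alarm rate that can be guaranteed.

Throughout, $p\in(1/2,1)$ is fixed and known. The case $p<1/2$ follows by complementing the target. We assume that $N$ is sufficiently large and that
$$\ln n=\Theta(\ln N),\qquad \ln^2N\le\Gamma\le N/3 .$$
Every population then satisfies the Top-1 condition of [1, Theorem 1]. Constants may depend on $p$. We write $\mathrm{TV}$ for total variation distance, and we put
$$\lambda=\log^*(\ln N/\ln\Gamma)\ge1,$$
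where $\log^*z$ is the number of applications of $\log_2$ needed to bring $z$ down to at most $1$.

## III. NUD Quantification

### A. Preliminary

Put $\rho=2p-1$ and $\tau=\ln^{3/2}N\le\Gamma^{3/4}$. The *test sets* of a set $U$ of users are the set of all $N$ features and the sets $y\oplus z$ for distinct $y,z\in U$.

**Definition 2.** A user $x\in W$ *hides behind* $u\in W-x$ if
$$|(x\oplus u)\cap D|\le\sqrt{\tau|D|}\quad\text{for every test set }D\text{ of }W-x.$$
In that case $x$ is *hidden* in $W$ and is a *guest* of $u$. A user who hides behind nobody is *exposed*.

We use the same terms within subsets of $W$. Let $\nu(x)$ be the nearest neighbor of $x$ in $W-x$. Ties in distance are always broken lexicographically.

If $x$ hides behind $u$, then $d(x,u)\le\sqrt{\tau N}$. Taking $D=u\oplus y$ shows that $u$ is the unique nearest neighbor of $x$. Moreover, $x$ remains a guest of $u$ when other users are deleted.

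A *score* is a function $g(U,u)\in[0,1]$, defined for $u\in U$. Each score gives a detector.

> **Algorithm 1: the detector $\mathcal M_g(v:U)$.**
> 1. Say that $v$ *matches* $u\in U$ if $|(v\oplus u)\cap D|\le(1-p)|D|+\frac\rho2\sqrt{\tau|D|}$ for every test set $D$ of $U$.
> 2. If $v$ matches exactly one user $u$, return $\triangle$ with probability $g(U,u)$, and return $u$ otherwise.
> 3. In all other cases, return $\triangle$.

**Lemma 1.** *Put $g^*(x)=1$ if $x$ is exposed, and $g^*(x)=g(W-x,\nu(x))$ if $x$ is hidden. Then*
$$\mathrm{adv}(\mathcal M_g,W)\ge \mathrm E\,g^*(x)-\mathrm E\,g(W-x,u)-1/n .$$

*Proof:* If $v=\tilde y$ and $w\in U$, then $|(v\oplus w)\cap D|$ is a sum of $|D|$ independent indicators with mean $(1-p)|D|+\rho|(y\oplus w)\cap D|$. By Hoeffding's inequality, all these sums are within $\frac\rho2\sqrt{\tau|D|}$ of their means, except with probability $2n^3e^{-\rho^2\tau/2}=o(1/n)$. On this event, $\tilde u$ matches $u$ and nobody else, while $\tilde x$ can match only a user behind whom $x$ hides. $\square$

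The next two lemmas are used to build hard populations. The first is the standard second-moment bound for sparse mixtures (see [3]).

**Lemma 2.** *Fix $u$ and a block of $b$ features. Let $y$ differ from $u$ on a uniformly random $r$-subset of the block. Then $\mathrm{TV}(\tilde y,\tilde u)=O(r/\sqrt b)$.*

*Proof:* Let $A,A'$ be independent copies of the subset, and let $1+\theta=p^2/(1-p)+(1-p)^2/p$. The $\chi^2$ divergence satisfies
$$1+\chi^2=\mathrm E(1+\theta)^{|A\cap A'|}=\mathrm E\sum_{I\subseteq A}\theta^{|I|}\Pr(I\subseteq A')\le(1+\theta r/b)^r.$$
For $r^2\le b$, this gives $\chi^2=O(r^2/b)$. For $r^2>b$, the claim is trivial. $\square$

A *gadget* is a random nonempty set $G$ of at most $n^{0.1}$ users with pairwise distances at least $\Gamma$. We always place it by a uniform permutation of the features followed by a uniform translation. Its *marked law* gives mass $\Pr(G=G_0)/\mathrm E|G|$ to each pair $(G_0,y)$ with $y\in G_0$.

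**Lemma 3.** *If $(G,y)$ has the marked law of a gadget, then*
$$\mathrm{Adv}\le\mathrm{TV}\big((G,\tilde y),(G-y,\tilde y)\big)+O(n^{-0.1}).$$

*Proof:* Let $W^+$ be the union of $Q=\lceil(n+n^{0.8})/\mathrm E|G|\rceil$ independent copies of the gadget. By the inequalities of Hoeffding and Chebyshev, with probability $1-O(n^{-0.2})$ different copies are at distance at least $N/3$ and $|W^+|=n+n^{0.8}+O(n^{0.7})$. Let $W$ be a uniform $(n+1)$-subset of $W^+$.

Under either hypothesis, the source $y$ of the target is uniform in $W^+$. The set $U$ is a uniform $n$-subset of $W^+$ that contains $y$ (known user) or avoids $y$ (new user).

Consider the marked copy containing $y$ together with the other $Q-1$ copies. Relative to the marked law times $Q-1$ independent copies, their joint law has density $Q\,\mathrm E|G|/|W^+|$. This is $1+O(n^{-0.3})$ on the event above. Also, all other members of the marked copy lie in $U$ with probability $1-O(n^{-0.1})$.

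Hence, up to an error of $O(n^{-0.1})$, the input of the detector is produced as follows. Start from $(G,\tilde y)$ or from $(G-y,\tilde y)$, and fill the set up to size $n$ with a uniform subset of the union of $Q-1$ fresh copies. This is the same random map under both hypotheses, so it cannot increase total variation. $\square$

### B. Warmup: Exact Quantification for Large Separation

We start with the distance threshold discussed in [1].

**Lemma 4.** *Let $\Gamma=o(\sqrt N)$. Every detector that returns $\triangle$ exactly when $\min_{w\in U}d(v,w)$ exceeds a threshold has worst-case advantage at most $o(1)$. This holds even if the threshold depends on $U$.*

*Proof:* Form $W$ from independently translated pairs at distance $\Gamma$, with one extra user if $n+1$ is odd. Under either hypothesis, with probability $1-o(1)$, the minimum is within $\Gamma$ of the number of flipped features. That number is independent of $U$ and takes each value with probability $O(N^{-1/2})$. $\square$

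A better detector counts the guests of the matched user. Define
$$\kappa=\frac{e-1}{2e-1},\qquad e_k=k!\sum_{i>k}\frac1{i!},\qquad c_k=\kappa-(1-2\kappa)e_k .$$
The sequence $e_k$ decreases, $e_0=e-1$, and $ke_{k-1}=1+e_k$. Hence $0=c_0<c_1<\dots<\kappa$, $c_1=1-2\kappa$, and
$$1-c_k+kc_{k-1}=(k+1)\kappa\qquad(k\ge1).\tag{1}$$

Call $u$ *isolated* in $U$ if no other user of $U$ is within distance $\sqrt{\tau N}$ of it. We use the score
$$g(U,u)=\begin{cases}1-\kappa&\text{if $u$ is isolated in $U$,}\\ c_k&\text{if $u$ is not isolated and has $k$ guests in $U$.}\end{cases}\tag{2}$$

**Theorem 1.** *Let $\Gamma=\lceil N^\gamma\rceil$. If $1/2<\gamma<1$, then $\mathrm{Adv}\to1$. If $1/4<\gamma<1/2$, then*
$$\mathrm{Adv}\to\frac{e-1}{2e-1},$$
*and Algorithm 1 with the score (2) attains this limit in polynomial time.*

*Proof:* If $\gamma>1/2$, every user is exposed, and Lemma 1 applies with $g=0$. Now let $1/4<\gamma<1/2$.

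*Structure of a population.* Suppose that $y$ hides behind $x$, and that $x$ hides behind $w\ne y$. The first relation, with $D=x\oplus w$, shows that $y$ agrees with $x$ on at least half of $x\oplus w$. The second relation, with $D=y\oplus w$, then gives
$$\Gamma/2\le|(x\oplus w)\cap(y\oplus w)|\le\sqrt{2\tau\sqrt{\tau N}}=N^{1/4+o(1)}.$$
This is false. Therefore $W$ splits into *twins*, meaning pairs who hide behind each other, and *families*, each consisting of an exposed user and its $k\ge0$ guests. Twins have no further guests, and the guests in a family have no guests.

If $x,w$ are twins, every other user $z$ differs from one of them on each feature of $x\oplus w$. Hence $\Gamma\le\sqrt{\tau d(z,w)}+\sqrt{\tau d(z,x)}$. Since $d(x,w)\le\sqrt{\tau N}$, this rules out $d(z,w)\le\sqrt{\tau N}$. Thus $w$ is isolated in $W-x$.

*The detector.* We first bound the number of pairs $(x,u)$ with $g(W-x,u)>g(W,u)$. For such a pair, deleting $x$ either isolates $u$ or gives $u$ a new guest $y$.

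The first case occurs for at most one $x$ per user $u$. In the second case, fix $y$. Either $x=\nu(y)$, or $u=\nu(y)$ and $x$ is one of the two users defining a fixed test set that $y$ violates in $W$. This gives at most three pairs per user $y$. Hence
$$\mathrm E\,g(W-x,u)\le\mathrm E\,g(W,x)+4/n .$$

It remains to sum $g^*(x)-g(W,x)$ over $x\in W$.

- A twin contributes $(1-\kappa)-c_1=\kappa$.
- A family with no guests contributes at least $\kappa$.
- In a family with $k\ge1$ guests, the exposed user contributes $1-c_k$, and each guest contributes at least $c_{k-1}$. By (1), the total is at least $(k+1)\kappa$.

Lemma 1 now gives an advantage of at least $\kappa-5/n$.

*Optimality.* A $k$-*star* consists of a center and $k$ leaves that differ from the center on disjoint sets of $\Gamma$ features. In a $1$-star, either user can be regarded as the center.

Fix $m\ge2$. Let $G$ be a $k$-star, $0\le k\le m$, with probability proportional to $1/k!$, except that $k=1$ has weight $1/2$. The marked law has normalizing constant
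$$Z_m=2+\sum_{k=2}^m\frac{k+1}{k!}\longrightarrow2e-1\qquad(m\to\infty).$$
For each $k<m$, the events "$y$ is a center of a $k$-star" and "$y$ is a leaf of a $(k+1)$-star" both have marked probability $1/(k!Z_m)$.

On the second event, $G-y$ is a $k$-star, and $y$ differs from its center on a uniform $\Gamma$-subset of the $N-k\Gamma$ unused features. By Lemma 2, the law of $(G-y,\tilde y)$ on the second event is within $o(1)$ of the law of $(G,\tilde y)$ on the first. Lemma 3 gives
$$\limsup\mathrm{Adv}\le1-\frac1{Z_m}\sum_{k<m}\frac1{k!}.$$
As $m\to\infty$, the right side tends to $1-e/(2e-1)=\kappa$. $\square$

The condition $\gamma>1/4$ prevents chains of users, each hiding behind the next. The remaining subsections allow such chains.

### C. General Quantification: From the Population Perspective

In a long chain, almost every new user looks like its predecessor. We must also keep the training data from revealing where a link is missing. For this we use the random sequences of Jakobsen [4], in the form given by Gravin, Sun and Tang [5]. We repeat their construction to make its dependence on the length explicit.

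**Lemma 5 ([4], [5]).** *For $m\ge2$, there are random integers $1\le s_1<\dots<s_m\le L_m$, with $\log^*L_m\le3m+O(1)$, such that deleting any fixed position leaves a sequence within total variation $1/m$ of $(s_1,\dots,s_{m-1})$.*

*Proof:* Put $\beta=m^2$, and start from the one-term sequence $(1)$. Given $r_1<\dots<r_{k-1}\le L_{k-1}$, choose $s_1$ uniformly from $\{1,\dots,\beta^{L_{k-1}+1}\}$. Independently, choose each gap $s_{i+1}-s_i$ uniformly from $\{1,\dots,\beta^{r_i}\}$.

Deleting $s_i$ with $1<i<k$ adds one gap to the next, whose range is at least $\beta$ times larger. Up to an error of $1/\beta$, this is the same as deleting $r_{i-1}$ before applying the construction. Likewise, deleting $s_1$ corresponds to deleting $r_1$. Deleting $s_k$ corresponds exactly to deleting $r_{k-1}$.

The error thus grows by at most $1/\beta$ per level. We may take $L_k=2\beta^{L_{k-1}+1}$, which gives the stated bound on $L_m$. $\square$

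**Theorem 2.** $\mathrm{Adv}=O(1/\lambda)$.

*Proof:* We may assume that $\lambda$ exceeds a large constant. Put $m=\lfloor\lambda/4\rfloor$ and $\sigma_s=\Gamma^{3^s}$. By Lemma 5, $\sigma_{L_m+1}\le N$. Let $\zeta_s$ be the user who has exactly the first $\sigma_s$ features.

The gadget is a randomly placed copy of $\{\zeta_{s_1},\dots,\zeta_{s_k}\}$, where $k$ is uniform in $\{1,\dots,m\}$. Under the marked law, $y$ is the image of $\zeta_{s_i}$, and $(k,i)$ is uniform on $1\le i\le k\le m$.

Fix $(k,i)$ with $i\ge2$, and write $\sigma=\sigma_{s_i}$. Every other member of the chain is constant on the block of features $(\sigma_{s_{i-1}},\sigma^3]$, which has size at least $\sigma^3/2$. After random placement, and conditionally on the other members, $y$ therefore differs from its predecessor on a uniform subset of this block, of size at most $\sigma$.

By Lemma 2, we may replace $\tilde y$ by a noisy copy of the predecessor at a cost of $O(\Gamma^{-1/2})$. By Lemma 5, the resulting pair is within $1/m$ of $(G,\tilde y)$ with parameters $(k-1,i-1)$.

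The map $(k,i)\mapsto(k-1,i-1)$ is injective, and $\Pr(i=1)=2/(m+1)$. Lemma 3 gives
$$\mathrm{Adv}\le3/m+O(\Gamma^{-1/2}+n^{-0.1})=O(1/\lambda).\qquad\square$$

Decreasing $\Gamma$ can only decrease $\mathrm{Adv}$. The bound $O(1/\log^*N)$ therefore also holds at the logarithmic separation of [1].

### D. General Quantification: From the Detector Perspective

We now show that no geometry hides new users much better than a chain. The proof is by contradiction. If no detector works, the Top-$K$ list of a random user must often contain a long run of decreasing distance scales. We then show that such runs must be rare.

Put
$$T=\lceil C_1\lambda^{1.01}\rceil,\quad S=T^2,\quad K=6S+2,\quad B=T^{11},\quad\alpha=T^{-22},\quad\epsilon=C_2T^{-7}.$$
Here $C_2$ is a large absolute constant, and $C_1$ is chosen large after $C_2$. Every fixed power of $T$ is $o(\ln\Gamma)$ and $o(n)$.

**Assume throughout this subsection that $\mathrm{Adv}<\alpha/2$.** By the minimax theorem, there is a random population $W$ against which every detector has expected advantage below $\alpha/2$. Let $a$ be uniform in $W$, and let $\mu$ be the law of $(W,a)$.

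We use two operations on a set with a marked user:

- $\Phi$ deletes the marked user and marks its nearest neighbor.
- $\Psi$ deletes a uniformly random unmarked user.

Applying Lemma 1 with $g=0$, and then with arbitrary $g$, gives
$$\Pr(a\text{ is exposed})\le\alpha,\qquad\mathrm{TV}(\Phi\mu,\Psi\mu)\le\alpha.\tag{3}$$
The two operations commute up to total variation $2/n$, because they can be coupled unless $\Psi$ deletes the nearest neighbor. Induction on $i$ now gives
$$\mathrm{TV}(\Phi^i\mu,\Psi^i\mu)\le i\alpha+i^2/n\le2K\alpha\qquad(i\le K).\tag{4}$$

The *list* of $a$ is the sequence $z_0=a,z_1,z_2,\dots$ of users sorted by distance from $a$. For a set $X$, let $H(X,w)$ be the number of users whose list in $X$ has $w$ among its first $K+1$ entries.

With $\xi$ independent and uniform in $[0,1]$, define the *scale* of a distance by
$$\ell(d)=\lfloor\xi+20\ln(\ln d/\ln\Gamma)\rfloor,$$
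and put $t_i=\ell(d(z_{i-1},z_i))$. These scales lie in an ordered set of size $L$, with $\log^*L\le\lambda+O(1)$.

**Lemma 6.** *There is an event of probability at least $1-\epsilon$, called the good event, on which the following hold.*

1. *For $i\le K$, the marked user of $\Phi^i(W,a)$ is $z_i$, and its list there begins $z_i,\dots,z_K$.*
2. *For $i\le K$, the user $z_i$ is hidden in $W$, and $H(W,z_i)\le B$.*
3. *For $i<k\le K$, we have $\ell(d(z_i,z_k))=\max(t_{i+1},\dots,t_k)$.*
4. *For $1\le k<K$, we have $t_k\ne t_{k+1}$.*

*Proof:* Write $\Phi^i(W,a)=(W_i,y_i)$. Under $\Psi^i\mu$, the marked user is hidden unless it was exposed in $W$ or its nearest neighbor was deleted. By (3) and (4), with probability $1-O(K^2\alpha)$, each $y_i$ with $i<K$ hides behind $y_{i+1}$ in $W_i$.

On this event, take $i<k\le K$ and $y\in W_k-y_k$. The set $D=y_k\oplus y$ is a test set at each of the steps $i,\dots,k-1$. Hence
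$$|(y_i\oplus y_k)\cap D|\le K\sqrt{\tau|D|}\le|D|/4,\tag{5}$$
and so
$$d(y_i,y)\ge d(y_i,y_k)+d(y_k,y)/2.\tag{6}$$
This proves $y_i=z_i$ and item 1.

Under $\Psi^i\mu$, the marked user is uniform in its set, so its value of $H$ has mean $K+1$. Also, $H(W_i,y_i)\ge H(W,y_i)-K$. By Markov's inequality and (4), some $H(W,y_i)$ exceeds $B$ with probability $O(K^2/B)$. An exposed user $w$ with $H(W,w)\le B$ occurs among $z_0,\dots,z_K$ for at most $B$ choices of $a$. Excluding those choices costs at most $B\alpha$. This proves item 2.

With probability $1-O(K^2/\ln\Gamma)$ over $\xi$, the function $\ell$ is constant on $[d/2,2d]$ for every distance $d$ among $z_0,\dots,z_K$. For $i<j<k$, inequality (6) and the triangle inequality put $d(z_i,z_k)$ within a factor of two of $\max(d(z_i,z_j),d(z_j,z_k))$. Item 3 follows by induction. The failure probabilities so far sum to $O(T^{-7})$.

For item 4, suppose that $t_k=t_{k+1}$. By item 1, $\nu(z_k)$ is either $z_{k+1}$ or some $z_i$ with $i<k$. In the first case, put $i=k-1$. In both cases, the sizes of $A=z_i\oplus z_k$ and $A'=z_k\oplus z_{k+1}$ have the same scale, and $z_k\oplus\nu(z_k)$ is one of these two sets.

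Since $z_k$ is hidden in $W$, we may apply Definition 2 to the test set $z_i\oplus z_{k+1}$, which is the symmetric difference of $A$ and $A'$. Put $\Delta=\max(|A|,|A'|)$. Using (5), we obtain
$$\min(|A|,|A'|)\le|A\cap A'|+\sqrt{2\tau\Delta}\le(K+2)\Delta^{7/8}\le\Delta^{0.9}.$$
Equal scales force $\min(|A|,|A'|)\ge\Delta^{\exp(-1/20)}>\Delta^{0.95}$, which is a contradiction. $\square$

The next lemma turns (3) into two statements about the sequence of scales. Define
$$\omega_k=\mathbf 1[t_k>t_{k+1}]\,\big(1+\mathbf 1[t_{k+1}<t_{k+2}]\big).$$

**Lemma 7.** *(Shift.) For $i+m\le K$, the laws of $(t_{i+1},\dots,t_{i+m})$ and $(t_1,\dots,t_m)$ are within total variation $\epsilon$.*

*(Deletion.) For $1\le k\le m\le K-2$ and every function $F$ with values in $[0,1]$,*
$$\mathrm E\big[\omega_kF(t_1,\dots,t_k,t_{k+2},\dots,t_{m+1})\big]\le\mathrm E\,F(t_1,\dots,t_m)+\epsilon.\tag{7}$$

*Proof:* Item 1 of Lemma 6 fails with probability $O(K^2\alpha)$. The operation $\Psi^i$ changes the first $m+1$ entries of the list with probability $O(K^2/n)$. The shift property therefore follows from (4).

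For (7), fix $\xi$. For each user of $U$ whose list in $U$ has $w$ in position $k$, evaluate $F$ on the first $m$ scales of that list. Let $h(U,w)$ be the sum of these values.

Each user contributes to exactly one $w$. Hence the mean of $h$ under $\Psi\mu$ is at most $\mathrm E\,F(t_1,\dots,t_m)+K/n$. Moreover, $h(W-x,w)\le H(W,w)$. Applying (3) to $\min(h,B)/B$ gives
$$\mathrm E\,\frac1{n+1}\sum_{x:\,H(W,\nu(x))\le B}h(W-x,\nu(x))\le\mathrm E\,F(t_1,\dots,t_m)+\frac Kn+B\alpha.\tag{8}$$

We expand $h$ on the left and collect the terms contributed by a user $a$ for which the good event holds.

If $t_k>t_{k+1}$, items 1 and 3 give $\nu(z_k)=z_{k+1}$. Deleting $x=z_k$ moves $\nu(x)$ to position $k$ and removes $t_{k+1}$ from the sequence of scales.

If also $t_{k+1}<t_{k+2}$, then $\nu(z_{k+1})=z_k$. Deleting $x=z_{k+1}$ leaves $\nu(x)$ in position $k$ and again removes $t_{k+1}$.

By item 2, these terms are present in (8). The left side of (8) is therefore at least the left side of (7) restricted to the good event. Finally, average over $\xi$. The complement of the good event contributes $O(T^{-7})$. $\square$

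Let $R_m=\Pr(t_1>t_2>\dots>t_m)$.

**Lemma 8.** $R_{2T}\ge\dfrac1{50T^4}-\epsilon$.

*Proof:* We first find a scale that dominates the next $S$ scales, and then show that those scales mostly decrease.

*A dominating scale.* Call $C\subseteq W$ a *cluster* if each member of $C$ is strictly closer to every member of $C$ than to every user outside $C$. Two clusters that intersect are nested, because both are initial segments of one list.

A maximal cluster among those with size in $(5S,6S]$ contains at most one maximal cluster among those with size in $(3S,4S]$. Hence at most $4/5$ of the users belong to clusters of both kinds.

Call $k$ a *record* if $t_k>t_i$ for all $i<k$. On the good event, a record at $k\le K$ makes $\{z_0,\dots,z_{k-1}\}$ a cluster of size $k$, by items 1 and 3. So, with probability at least $1/5-\epsilon$, one of the ranges $(3S,4S]$ and $(5S,6S]$ contains no record. The last record $i\le5S$ before that range satisfies $t_i\ge t_{i+1},\dots,t_{i+S}$. By the shift property,
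$$\Pr(t_1\ge t_2,\dots,t_{S+1})\ge\frac1{25S}-2\epsilon .$$

To remove ties, let $q_j$ be the probability that $t_j=t_1$ and all intermediate scales are smaller. Item 4 gives $q_2\le\epsilon$, and (7) with $k=1$ gives $q_{j+1}\le q_j+\epsilon$. Thus $q_2+\dots+q_{S+1}\le S^2\epsilon=C_2T^{-3}$. Writing $\mathcal A_s=\{t_1>\max(t_2,\dots,t_{s+1})\}$, we obtain
$$\Pr(\mathcal A_S)\ge\frac1{30S}.$$

*Few ascents.* Let $J_s$ count the indices $2\le i\le s$ with $t_i<t_{i+1}$, and put
$$F_s(t_1,\dots,t_{s+1})=\mathbf 1_{\mathcal A_s}\min\Big(1,\frac{2^{J_s}}{100S}\Big).$$
For $s\ge2$, we have $F_s(t_1,\dots,t_{s+1})\le\omega_1F_{s-1}(t_1,t_3,\dots,t_{s+1})$. Iterating (7) gives $\mathrm E\,F_S\le1/(100S)+S\epsilon$.

Consequently, with probability at least $1/(50S)$, the good event and $\mathcal A_S$ both hold and $J_S<\log_2(100S)$. The sequence $t_1,\dots,t_{S+1}$ then consists of at most $1+\log_2(100S)$ strictly decreasing runs. Since $S=T^2$, one run has length at least $2T$. There are at most $S$ possible starting positions, so the shift property proves the lemma. $\square$

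It remains to show that long decreasing runs are rare. We choose a cut point among the scales of a run by a differentially private algorithm, so that its law barely changes when one scale is deleted. A cut point lies in only one gap of the visible run. However, it lies in the merged gap for two different deletions.

**Theorem 3.** $\mathrm{Adv}=\Omega(\lambda^{-23})$.

*Proof:* We continue under the assumption $\mathrm{Adv}<\alpha/2$. Fix $T\le m<2T$. Let $\mathcal I$ be the interior point algorithm of Lemma 9 in the Appendix, on $m$ scales and with $\delta=1/(100T)$. It exists by the choice of $C_1$.

For $1\le k<m$, put
$$F^{(k)}(t_1,\dots,t_m)=\mathbf 1[t_1>\dots>t_m]\,\Pr\nolimits_{\mathcal I}\big(\mathcal I(t_1,\dots,t_m)\in(t_{k+1},t_k]\big).$$
The intervals are disjoint, so $\sum_k\mathrm E\,F^{(k)}\le R_m$.

Now suppose that $t_1>\dots>t_{m+1}$. Let $t^{(k)}$ be this sequence with $t_{k+1}$ removed, and let
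$$t^*=(t_2,t_2,t_2,t_3,\dots,t_{m-1}).$$
As multisets of size $m$, $t^{(k)}$ and $t^*$ differ by at most three replacements. Privacy gives
$$F^{(k)}(t^{(k)})\ge e^{-1/10}\Pr\big(\mathcal I(t^*)\in(t_{k+2},t_k]\big)-3\delta.$$
With probability at least $9/10$, the point $\mathcal I(t^*)$ lies in $[t_{m-1},t_2]$. Every point there belongs to two of the intervals $(t_{k+2},t_k]$. Therefore
$$\sum_{k<m}F^{(k)}(t^{(k)})\ge1.8\,e^{-1/10}-0.06>3/2 .$$

Summing (7) over $k$ yields $\frac32R_{m+1}\le R_m+2T\epsilon$. Iterating from $m=T$ gives $R_{2T}\le(2/3)^T+4T\epsilon$. Together with Lemma 8, this implies
$$\frac1{50T^4}\le(2/3)^T+5C_2T^{-6},$$
which is false when $C_1$ is large. Hence $\mathrm{Adv}\ge T^{-22}/2=\Omega(\lambda^{-23})$. $\square$

Combining Theorems 2 and 3 answers the question of Section I.

**Corollary 1.** *$\mathrm{Adv}$ is bounded away from zero if and only if $\Gamma=N^{\Omega(1)}$. If $\Gamma\ge\ln^2N$ is polylogarithmic in $N$, then $\mathrm{Adv}=(\log^*N)^{-\Theta(1)}$.*

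## IV. Discussion

### A. Theory versus Practice

Identification needs logarithmic separation, a constant detection advantage needs polynomial separation, and nearly error-free detection needs separation $N^{1/2-o(1)}$. A system can therefore be almost perfect on its training users and still have no useful guarantee for the output $\triangle$.

Theorem 1 also identifies evidence that a distance threshold ignores. A perfect match deserves less trust when the matched user is isolated or already has guests. The guarantees of Theorems 1 and 3 remain valid when the training users and the new user are sampled without replacement from any larger $\Gamma$-separated set, as one sees by conditioning on the $n+1$ sampled users.

Our results are asymptotic and worst-case, and we report no experiments. They assume independent symmetric noise. Since $\log^*N$ is tiny for real data, Theorems 2 and 3 describe what a general guarantee can say rather than the error rate of a particular system.

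### B. Future Work

First, we have not determined the exponent of $\lambda$, which lies between $1$ and $23$. Second, the detector in Theorem 3 comes from the minimax theorem, and we do not give an efficient implementation. Third, the exact limiting advantage for $\gamma\le1/4$ remains open.

## V. Related Work

*Inferability and Re-identification.* The model and the symbol $\triangle$ are due to Ji et al. [1]. Cullina, Mittal and Kiyavash [6] and Carey et al. [7] give information-theoretic limits when every target has a counterpart in the training data. Narayanan and Shmatikov [2] reject a match when the best candidate does not stand out sufficiently from the second best.

*Open-set Recognition.* Vaze et al. [8] report a strong empirical correlation between closed-set accuracy and open-set performance. Corollary 1 describes how much of this relation holds in the worst case in the FDI model. Liu et al. [9] prove detection guarantees using an unlabeled sample that contains novel examples. Fang et al. [10] study when the best out-of-distribution detector in a class can be learned. Closest in its assumptions is the work of Xie et al. [11], who construct valid conformal tests for new labels under exchangeability. Our question concerns the power that separation alone guarantees. The count in our star construction is of the leave-one-out type introduced by Good [12].

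*Iterated Logarithms.* Jakobsen [4] and Gravin, Sun and Tang [5] construct increasing sequences with nearly invisible deletions, and they prove tower-type lower bounds for each fixed length. Bun et al. [13] introduced the private interior point problem and proved a $\log^*$ lower bound for it. We use the algorithm of Cohen et al. [14]. These works start from a linearly ordered domain. Lemmas 6–8 extract the required order from an arbitrary population in the Hamming cube.

**Remark.** The $\sqrt N$ scale for testing against one known vector is classical [3]. To our knowledge, the minimax problem of Definition 1, the constant in Theorem 1, and the rates in Theorems 2 and 3 are new.

## VI. Conclusion

We studied whether an inferable population allows its own new members to be detected. For separation $N^\gamma$ with $1/4<\gamma<1/2$, the optimal advantage tends to $(e-1)/(2e-1)$, and an explicit detector attains it. In general, the advantage lies between two negative powers of $\log^*(\ln N/\ln\Gamma)$. Inferability thus gives no constant detection guarantee, but the guarantee it does give decays only as a power of the iterated logarithm.

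## Appendix: A Private Interior Point Algorithm

We use the following consequence of the interior point theorem of Cohen et al. [14]. Running their algorithm on a randomly ordered subsample gives this form for multisets of every sufficiently large size.

**Lemma 9 ([14]).** *There is an absolute constant $C$ with the following property. Let $X$ be an ordered set of size $L\ge2$, let $0<\delta\le1/100$, and let $m\ge C\log^*L\cdot\ln^C(\log^*L/\delta)$. There is a randomized map $\mathcal I$ from multisets of $m$ elements of $X$ to $X$ such that:*

1. *For every input $t$, we have $\Pr(\min t\le\mathcal I(t)\le\max t)\ge9/10$.*
2. *If $t$ and $t'$ differ by replacing one element, then for every $Y\subseteq X$,*
$$\Pr(\mathcal I(t)\in Y)\le e^{1/30}\Pr(\mathcal I(t')\in Y)+\delta .$$
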